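\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Sharp Threshold for Distributed Learning in the Capacity Offload Game with Independent Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the capacity offload game, each of $K$ wireless service providers (WSPs) divides its power between a private band and a shared band. We determine how much interference the WSPs can tolerate and still learn a Nash equilibrium (NE) quickly. We consider large networks of statistically identical WSPs whose cross gains are independent and have an exponential moment. The answer depends on one parameter, the load $\sigma$. Suppose that $\sigma<\sqrt2$ and that the fading law is infinitely divisible with a bounded density, as for Rayleigh and Rician fading. Then best responses in uniformly random order, started independently of the gains, converge geometrically to an exact NE with high probability, and $O(K)$ bits of communication suffice for any fixed relative accuracy. If $\sigma>\sqrt2$, then every protocol in which each WSP initially knows only the gains into its own receiver needs $\Omega(K^2)$ bits to reach a small constant relative accuracy. This is the cost of disclosing the whole channel matrix. For Rayleigh fading with half of the spectrum shared, the threshold is a mean cross-to-direct gain ratio of about $\sqrt{2K}$, whereas the known contraction conditions stop at $1$.
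\end{abstract}

\section{\textsc{Introduction}}

Unlicensed spectrum lets a wireless service provider (WSP) move part of its power from its own band to a band shared with its competitors. Zhang, Zhang and Ling \cite{zzl} modeled this as the capacity offload game (COG). They proved that a Nash equilibrium (NE) exists and that alternating best responses always reach one when there are two WSPs. For $K$ WSPs they proved convergence when the interference is so weak that nobody ever leaves the shared band. They observed convergence in simulations under stronger interference and left the general case open. Two questions lie behind this problem. How much interference can uncoordinated WSPs tolerate and still settle? Could a cleverer distributed rule tolerate more?

We answer both questions for a large network of statistically identical WSPs with independently fading cross links. Let $\theta$ be the standard deviation of the coefficient with which one WSP's strategy enters another's best response. We call $\sigma=\theta\sqrt K$ the load, and we fix it while $K\to\infty$. In this regime a positive fraction of the WSPs leave the shared band, so the best responses are nonlinear.

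Earlier work falls into three groups. First, the standard convergence results for iterative water-filling and directed network games need an interference matrix that is symmetrizable or has spectral radius below one \cite{ygc,spb,bks}. Our matrix is not symmetrizable, and its spectral radius has order $\sqrt K$. Monotonicity \cite{po} gives uniqueness of the NE for $\sigma<1/\sqrt2$, which is also the range in which \cite{ghn} describes the related Lotka--Volterra equilibrium with independent Gaussian interactions. Random-order dynamics on graphs are studied, largely numerically, in \cite{md}. Second, non-rigorous mean-field theory predicts a transition to chaos in random ecological and neural networks \cite{od,bunin,ks,hh}. The constant $\sqrt2$ and the stability index $r$ below come from that literature. Third, communication complexity bounds the speed of all uncoupled learning rules \cite{cs,hm}. The known strong lower bounds for approximate NEs use specially constructed games \cite{br}. For linear systems there are quadratic communication bounds \cite{dks,vww}, and a linear bound on the number of one-sided matrix--vector products \cite{dem}.

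Our findings are as follows; throughout, the fading law has an exponential moment. If $\sigma<\sqrt2$ and the law is infinitely divisible with a bounded density, then random-order best responses, started independently of the gains, converge to an exact NE with high probability (Theorem \ref{thm:conv}). If $\sigma>\sqrt2$, then WSPs that initially know only their own utility functions must exchange $\Omega(K^2)$ bits to find even an approximate NE (Theorem \ref{thm:lower}). Thus plain best responses learn quickly up to the very load at which quick uncoupled learning becomes impossible.

Power gains are nonnegative, so the Gaussian conditioning method \cite{bolt} does not apply. Both theorems rest instead on a uniform law of large numbers for communication protocols (Lemma \ref{lem:key}). It implies that any profile found with $o(K^2)$ bits produces the same interference statistics as a profile chosen without seeing the channel. Its proof uses Maurey's sampling \cite{pisier}, products in the style of McLeish \cite{mcleish}, and the idea of covering a family of martingales \cite{rst}. The lower bound also uses the correlation map of \cite{bolt} and a continuity argument like those for overlap gaps \cite{gam}.

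Section \ref{sec:model} sets up the model. Section \ref{sec:prot} analyzes protocols with little communication. Sections \ref{sec:conv} and \ref{sec:lower} treat loads below and above the threshold, and Section \ref{sec:concl} concludes.

\section{\textsc{Model and Game-theoretic Considerations}}
\label{sec:model}

\subsection{System model}

The shared band is a fraction $\alpha$ of the spectrum, and each private band is a fraction $\beta\le\alpha$. All WSPs have power $P$ and direct gain $c_0$. The gain from transmitter $j$ to receiver $k$ is $\gamma c_0g_{kj}$. The $g_{kj}\ge0$ are drawn once, independently, from a fixed law with mean $\mu$, variance $1$ and a finite exponential moment. If WSP $k$ puts a fraction $y_k\in[0,1]$ of its power in the shared band, its utility is
\[
\alpha\log_2\Big(1+\frac{y_kPc_0}{n_0\alpha+\gamma Pc_0\sum_{j\ne k}g_{kj}y_j}\Big)
+\beta\log_2\Big(1+\frac{(1-y_k)Pc_0}{n_0\beta}\Big),
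\]
where $n_0$ is the noise density. Write $x_\pm=\max\{\pm x,0\}$. By \cite{zzl}, the best response is
\[
\BR_k(y)=\Big[b-\theta\sum_{j\ne k}g_{kj}y_j\Big]_+,\qquad
b=\frac{\alpha}{\alpha+\beta},\qquad \theta=\frac{\gamma\beta}{\alpha+\beta}.
\]
The NEs are the fixed points of $\BR$. The load $\sigma=\theta\sqrt K>0$ is fixed.

We call the fading \emph{regular} if its law is also infinitely divisible and has a bounded density. The power gains of Rayleigh, Rician and Nakagami-$m$ fading with $m\ge1$ are regular.

Give WSP $k$ an independent dummy gain $g_{kk}$. Put $a_{kj}=\mu-g_{kj}$, let $a_k$ be the $k$th row of this array, and let $A=(a_{kj})/\sqrt K$. With $\kappa=\theta\mu$ and $W=\sigma A+\theta\,\mathrm{diag}(g_{kk})$, we have
\begin{equation}\label{eq:br}
\BR(y)=[h(y)\one+Wy]_+,\qquad h(y)=b-\kappa\one^Ty .
\end{equation}
We use \eqref{eq:br} on all of $\R^K$. The symbol $a$ denotes a generic row, which is independent of everything else unless a law is specified for it. The symbol $\xi$ denotes a standard normal variable, and $\Phi$ its distribution function.

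\subsection{Learning rules}

\begin{defn}[Random-move best-response dynamic, RMBRD]
In each slot an index $k$ is drawn uniformly and independently, and $y_k$ is replaced by $\BR_k(y)$.
\end{defn}

This is the alternating dynamic of \cite{zzl} with a random order in place of round robin. A WSP only measures its aggregate interference. Simultaneous moves fail in our regime, since with probability tending to one they cycle between $0$ and $b\one$.

\begin{defn}[Protocol]
WSP $k$ knows the model parameters and its own row $(g_{kj})_j$. The WSPs write bits on a public board. The board determines who writes next, and the final board determines the output. Public and private randomness and unlimited computation are allowed. The cost is the maximum total number of bits.
\end{defn}

\begin{defn}[Approximate equilibrium]
A profile $y\in[0,1]^K$ is an $\epsilon$-equilibrium if $\|\BR(y)-y\|\le\epsilon\|y\|$, in the Euclidean norm.
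\end{defn}

The error is relative because the natural scale of each $y_k$ is $K^{-1/2}$.

\subsection{The critical load}

Let $\Delta$ be the unique solution of $\sigma^2\E(\Delta+\xi)_+^2=1$, and put $r=\sigma^2\Phi(\Delta)$. Gaussian integration by parts gives $r=1-\sigma^2\Delta\,\E(\Delta+\xi)_+$. Since $\E\xi_+^2=1/2$,
\begin{equation}\label{eq:crit}
\sigma<\sqrt2\ \Longrightarrow\ \Delta>0,\ r<1;\qquad\qquad
\sigma>\sqrt2\ \Longrightarrow\ \Delta<0,\ r>1 .
\end{equation}

\subsection{Conventions and standard tools}

An event holds with high probability (w.h.p.) if its probability tends to one. A quantity is negligible, written $\negl$, if it is $O(K^{-C})$ for every $C$. An event holds with overwhelming probability (w.o.p.) if its complement has negligible probability. We write $\mathcal W_p$ for the Wasserstein distance, and use four standard facts.

\begin{enumerate}
\item[(T1)] A convex $L$-Lipschitz function of independent variables bounded by $B$ deviates from its mean by more than $x$ with probability at most $C\exp(-cx^2/(BL)^2)$ \cite{tal}.
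\item[(T2)] Let the $K\times K$ matrix $\sqrt KZ$ have i.i.d.\ centered entries from a fixed law with an exponential moment and variance less than $s^2$. Then w.o.p.\ $\|Z\|\le2s$. For any given filtration, w.o.p.\ $\max_t\E[\|Z\|^2\mid\F_t]\le4s^2$.
\item[(T3)] $\mathcal W_1(\ip av,\|v\|\xi)\le C\|v\|_\infty$ for every $v\in\R^K$ \cite{cgs}.
\item[(T4)] For a Hilbert-valued martingale started at $0$ and $p\ge2$, the $L^p$ norm of the endpoint is at most $p$ times the $L^p$ norm of the square root of the quadratic variation \cite{burk}.
\end{enumerate}

For (T2), the norm tends to twice the standard deviation \cite{ybk}. Clipping the entries at $\log^2K$ and applying (T1) gives the probability bound, and Doob's inequality gives the conditional version.

In particular, w.o.p.\ $\|A\|\le3$, $\|W\|\le3\sigma$ and $\|W-\sigma A\|\le K^{-1/3}$. For any $\epsilon>0$, truncating and centering gives a \emph{splitting} $A=A'+A''$. Here the rows $a_k'$ of $\sqrt KA'$ have bounded centered i.i.d.\ entries of variance at most $1$, and $A''$ satisfies (T2) with $2s=\epsilon$.

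\section{\textsc{Analysis of Protocols with Little Communication}}
\label{sec:prot}

\subsection{Balanced protocols}

Condition on the public randomness. Include a private uniform random number in each WSP's input, so that the inputs have atomless laws. Let $\F_t$ be generated by the first $t$ bits; it stays constant after the protocol ends. The inputs consistent with the board form a product of sets, called cells. Hence the inputs remain independent given $\F_t$, and a bit changes only the cell of its author.

A protocol is \emph{balanced} if each bit splits that cell into halves of equal probability. The conditional law of a WSP that has written at most $\ell$ bits then has density at most $2^\ell$ with respect to its prior law.

Every protocol can be simulated by a balanced one. Express the next bit as $1\{U>p\}$, where $U$ is a function of the author's input that is uniform on $[0,1]$ given its current cell. Let the author write binary digits of $U$ until the bit is determined. Each digit determines it with conditional probability at least $1/2$. So w.o.p.\ every WSP that originally wrote $m$ bits writes at most $3m+\log^2K$ digits. We stop the simulation if the resulting budget is about to be exceeded.

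\begin{lem}[Quadratic variation]\label{lem:qv}
In a balanced protocol, let $M_{1,t},\dots,M_{K,t}$ be Hilbert-valued martingales of norm at most $2$, such that $M_{k,t}$ moves only when WSP $k$ writes. Then $Q=\sum_{k,t}\|M_{k,t+1}-M_{k,t}\|^2$ satisfies $\E e^{Q/8}\le2^K$.
\end{lem}
\begin{IEEEproof}
A step replaces one value $x$ by $x\pm d$, with a fair sign and a predictable $d$. The mean of $8-\|x\pm d\|^2$ is $8-\|x\|^2-\|d\|^2\le(8-\|x\|^2)e^{-\|d\|^2/8}$. Hence $e^{Q_t/8}\prod_k(8-\|M_{k,t}\|^2)$ is a supermartingale, where $Q_t$ is the partial sum. Each factor of the product lies in $[4,8]$.
\end{IEEEproof}

\subsection{A uniform law of large numbers}

Consider a balanced protocol with at most $n$ bits, where $K\le n=o(K^2)$. Put $\ell=\lceil\sqrt n\rceil$ and $D=\lceil K^{3/4}\ell^{1/4}\rceil$. Only $o(K)$ WSPs write more than $\ell$ bits, and
\begin{equation}\label{eq:scales}
D=o(K),\qquad \ell=o(D^2/K),\qquad \ell=o(D).
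\end{equation}
For a bounded function $f$ and $v\in\R^K$, define the vector
\[
w_t^f(v)=K^{-1/2}\big(\E[f(\ip{a_k}{v})\mid\F_t]\big)_{k\le K}.
\]
A random $v$ is always substituted \emph{after} the conditional expectation is taken. All coordinates of $w_0^f(v)$ equal $K^{-1/2}\E f(\ip av)$. By (T2), w.o.p.\ we have, for all $t,f,v,v'$,
\begin{equation}\label{eq:lip}
\|w_t^f(v)-w_t^f(v')\|\le3\,\mathrm{Lip}(f)\,\|v-v'\|.
\end{equation}

Let $\mathcal B$ be the set of functions with $|f|\le1$ and $\mathrm{Lip}(f)\le1$. Let $s$ be a time and $u$ a random vector of norm at most $1$. The pair $(s,u)$ is \emph{admissible} if there is a fixed set $J$ of WSPs, possibly empty, such that $u$ vanishes on $J$ and is determined by $\F_s$ and the inputs in $J$.

\begin{lem}[Uniform law for protocols]\label{lem:key}
Fix $R,\epsilon>0$.
\begin{enumerate}
\item[(a)] There is $c>0$, depending only on $R$, $\epsilon$ and the fading law, with the following property. For any list of at most $e^{cK}$ admissible pairs, w.o.p.
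\[
|\ip{u}{w_n^f(v)-w_s^f(v)}|\le\epsilon
\]
for all listed $(s,u)$, all $f\in\mathcal B$ and all $\|v\|\le R$.
\item[(b)] W.o.p., for every $t$ the set $\{w_t^f(v):f\in\mathcal B,\ \|v\|\le R\}$ is covered by $e^{o(K)}$ balls of radius $\epsilon$.
\end{enumerate}
The estimates are uniform over protocols with at most $n$ bits.
\end{lem}

\begin{IEEEproof}
\emph{Step 1: reductions.} By (T2), each change below moves $w_t^f(v)$ by an arbitrarily small constant, uniformly in $t,f,v$.

Replace $A$ by $A'$, so that the entries $a_{kj}$ are bounded by a constant $B$. For any $\epsilon'>0$, finitely many trigonometric polynomials $\tilde f$ suffice to approximate each $f\in\mathcal B$ in the sense $|f(x)-\tilde f(x)|\le\epsilon'(1+|x|)$. By linearity, after enlarging $R$ and decreasing $\epsilon$, we may take $f(x)=e^{ix}$. Round $v$ toward zero to the lattice $\epsilon''K^{-1/2}\mathbb Z^K$. Then $v$ lies in a set $\mathcal N$ of at most $e^{C_0K}$ lattice points of norm at most $R$. Finally, freeze the conditional law of each WSP once it has written $\ell$ bits. This affects $o(K)$ coordinates. Write $\nu_{k,t}$ for the resulting law of $a_k$; its density is at most $2^\ell$.

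In (a), entries of $u$ larger than $M/\sqrt K$ in absolute value contribute at most $2/M$, so we discard them. After rescaling, it suffices to bound
\begin{equation}\label{eq:target}
\frac1K\sum_ku_k\big(X_{k,n}(v)-X_{k,s}(v)\big),\qquad
X_{k,t}(v)=\E_{\nu_{k,t}}e^{i\ip av},\qquad |u_k|\le1.
\end{equation}

\emph{Step 2: sparse sketches.} Given $v\in\mathcal N$, keep coordinate $j$ independently with probability $p_j=\min\{1,Dv_j^2\}$, and set it to zero otherwise. Call the result $\tilde v$, and put
\[
\psi_{\tilde v}(a)=\prod_{j:\tilde v_j\ne0}\Big(1+\frac{e^{ia_j\tilde v_j}-1}{\min\{1,D\tilde v_j^2\}}\Big).
\]
This function depends only on $\tilde v$, and its mean over the sketch is $e^{i\ip av}$. We claim that, uniformly over $v$ and over laws $\nu$ of density at most $2^\ell$,
\begin{equation}\label{eq:sketch}
\E_{\tilde v}\big|\E_\nu\psi_{\tilde v}(a)-\E_\nu e^{i\ip av}\big|^2=o(1).
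\end{equation}
For two rows $a,\hat a$, independence of the sampling gives
\[
\E_{\tilde v}\,\psi_{\tilde v}(a)\overline{\psi_{\tilde v}(\hat a)}
=e^{i\ip{a-\hat a}{v}}\prod_{j:v_j\ne0}(1+\zeta_j),\qquad
\zeta_j=(p_j^{-1}-1)(1-e^{-ia_jv_j})(1-e^{i\hat a_jv_j}).
\]
So the left side of \eqref{eq:sketch} is at most $\E_{\nu\otimes\nu}|\prod_j(1+\zeta_j)-1|$. Under the prior, the $\zeta_j$ are independent, with $|\zeta_j|\le B^2/D$ and $|\E\zeta_j|\le v_j^2/D$. Since $K/D^2\to0$, we get $\prod_j(1+\zeta_j)=e^{Y+o(1)}$ uniformly, where $Y=\sum_j(\zeta_j-\E\zeta_j)$. Hoeffding's inequality and the density bound give
\[
(\nu\otimes\nu)(|Y|>x)\le4^{\ell+1}\exp(-c_Bx^2D^2/K).
\]
By \eqref{eq:scales}, $\E_{\nu\otimes\nu}e^{|Y|}\to1$. This proves \eqref{eq:sketch}.

Call $\tilde v\in\mathcal N$ \emph{sparse} if it has at most $10R^2D$ nonzero entries. A sketch is sparse with probability at least $0.9$. Since $D=o(K)$, there are only $e^{o(K)}$ sparse vectors. Put $M_{k,t}(\tilde v)=\E_{\nu_{k,t}}\psi_{\tilde v}$. By \eqref{eq:sketch} and Markov's inequality, for every board, $t$ and $v$,
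\begin{equation}\label{eq:close}
\frac1K\sum_k|M_{k,t}(\tilde v)-X_{k,t}(v)|^2=o(1)
\end{equation}
with probability at least $0.9$ over the sketch. Some sparse sketch therefore satisfies \eqref{eq:close}, which proves (b).

\emph{Step 3: concentration.} Let $Q(\tilde v)=\sum_{k,t}|M_{k,t+1}(\tilde v)-M_{k,t}(\tilde v)|^2$. For fixed $v$, regard $M_{k,t}$ as an element of the $L^2$ space of the sketch distribution. By \eqref{eq:sketch}, its norm is at most $2$. Lemma \ref{lem:qv} and a union bound over $\mathcal N$ give a constant $C_1$ such that w.o.p.
\begin{equation}\label{eq:qbar}
\E_{\tilde v}Q(\tilde v)\le C_1K\qquad\text{for all }v\in\mathcal N.
\end{equation}

Now fix a sparse $\tilde v$ and a listed pair $(s,u)$, and condition on $\F_s$ and the inputs in $J$. The bits of the WSPs outside $J$ remain fair. Hence
\[
S=\sum_ku_k\big(M_{k,n}(\tilde v)-M_{k,s}(\tilde v)\big)
\]
is a sum of predictable numbers with fair signs, and their squared moduli sum to at most $Q(\tilde v)$. The usual exponential supermartingale, applied to the real and imaginary parts, gives
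\[
\Pr\big(|S|>\epsilon K,\ Q(\tilde v)\le10C_1K\big)\le4\exp\big(-\epsilon^2K/(40C_1)\big).
\]
For $c<\epsilon^2/(40C_1)$, w.o.p.\ this event occurs for no sparse $\tilde v$ and no listed pair.

Take any board for which this and \eqref{eq:qbar} hold, any $v\in\mathcal N$, and any listed pair. With probability at least $0.6$, a sketch of $v$ is sparse, has $Q(\tilde v)\le10C_1K$, and satisfies \eqref{eq:close} at times $s$ and $n$. Any such sketch bounds \eqref{eq:target} by $\epsilon+o(1)$.
\end{IEEEproof}

\subsection{Second moments}

When every WSP writes very little, we can also treat quadratic test functions.

\begin{lem}[Interference statistics]\label{lem:w2}
Suppose that each WSP writes at most $(\log K)^{O(1)}$ bits, and that the output consists of vectors $v,v'$ of norm at most $R$. Fix $\epsilon>0$. W.o.p., the empirical law of the pairs $(\ip{a_k}{v},\ip{a_k}{v'})$ is within $\mathcal W_2$-distance $\epsilon$ of the law of $(\ip av,\ip a{v'})$ for an independent row $a$.
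\end{lem}
\begin{IEEEproof}
Let each WSP announce its pair to accuracy $1/K$, with an overflow symbol for values beyond $K$. Balance the protocol, with a cap of $\ell_0=(\log K)^{O(1)}$ bits per WSP. Lemma \ref{lem:key}(a) with $(s,u)=(0,\one/\sqrt K)$ shows that the two characteristic functions are w.o.p.\ uniformly close on any fixed bounded set. The comparison laws have bounded fourth moments, so they form a relatively compact set for $\mathcal W_2$. It therefore suffices to match the second moments.

Let $Y_{k,t}=\E[a_ka_k^T\mid\F_t]-I$. If $Z$ is symmetric with Frobenius norm $1$, then two applications of (T4) and $\|a_j\|_{L^p}\le Cp$ give $\|a^TZa-\mathrm{tr}Z\|_{L^p}\le Cp^4$. H\"older's inequality with $p=\ell_0$ yields $\|Y_{k,t}\|_F\le C\ell_0^4$. By Lemma \ref{lem:qv} and (T4), each fixed $L^p$ norm of $\|\sum_kY_{k,n}\|_F$ is $O(\sqrt K\ell_0^4)$. Hence w.o.p.\ $\|K^{-1}\sum_kY_{k,n}\|_F\le K^{-1/3}$. Since the board determines $\ip{a_k}{v}$ to accuracy $1/K$, we obtain $K^{-1}\sum_k\ip{a_k}{v}^2=\|v\|^2+o(1)$. The same holds for $v'$.
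\end{IEEEproof}

\section{\textsc{Best-response Dynamics below the Critical Load}}
\label{sec:conv}

\begin{thm}[Convergence of RMBRD]\label{thm:conv}
Let the fading be regular and let $\sigma<\sqrt2$. There is a profile $y^*$, depending only on the gains, that is w.h.p.\ an NE with $\|y^*\|=\Theta(1)$. The fraction of WSPs with $y_k^*>0$ tends to $\Phi(\Delta)$ in probability.

Let $0<c<1-r$, and let $y(0)\in[0,1]^K$ be independent of the gains and of the update order. Then w.h.p.\ RMBRD satisfies
\[
\|y(t)-y^*\|^2\le K^3e^{-ct/K}\qquad\text{for all }t\ge0 .
\]
\end{thm}

Thus $O(\log K)$ updates per WSP give any inverse-polynomial accuracy. For comparison, take Rayleigh fading and the split $\alpha=1/2$, $\beta=1/(2K)$ used in the simulations of \cite{zzl}. Then $\theta=\gamma/(K+1)$. The weak-interference condition of \cite{zzl} and the spectral-radius condition both stop at $\gamma\approx1$. The load $\sqrt2$ corresponds to $\gamma\approx\sqrt{2K}$.

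\subsection{A Lyapunov function}

Define
\[
V(\delta)=\|\delta\|^2+\kappa(\one^T\delta)^2,\qquad
\Gamma(u,v)=v_+^2-2vu_++u_+^2 .
\]
The second term of $V$ absorbs the mean interference. The function $\Gamma$ is the Taylor remainder of $x_+^2$:
\begin{equation}\label{eq:gamma}
\Gamma(u,u+x)=2x^2\int_0^1(1-s)\,1\{u+sx>0\}\,ds,\qquad
(v_+-u_+)^2\le\Gamma(u,v)\le(v-u)^2 .
\end{equation}

\begin{lem}[One update]\label{lem:step}
Let $\kappa\le1/2$ and $y,y'\in\R^K$. Put $\delta=y'-y$, $u=h(y)\one+Wy$ and $v=u+W\delta$. Update the same uniformly random coordinate of $y$ and $y'$, and let $\delta^{\rm new}$ be the new difference. Then
\[
\E V(\delta^{\rm new})-V(\delta)\le\frac1K\Big[\sum_k\Gamma(u_k,v_k)-V(\delta)+2\kappa(1+\|W\|)^2\|\delta\|^2\Big].
\]
\end{lem}
\begin{IEEEproof}
Put $\eta=\kappa\one^T\delta$, $u'=v-\eta\one$ and $e=u'_+-u_+=\BR(y')-\BR(y)$. Multiplied by $K$, the left side equals
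\[
\sum_k(e_k^2+2\eta e_k)-\|\delta\|^2-2\kappa(\one^T\delta)^2+\kappa\|e-\delta\|^2 .
\]
Expanding gives, in each coordinate,
\[
\Gamma(u,v)-(u'_+-v_+)^2-(e^2+2\eta e)=2u'_+v_-+2u_+u'_-\ge0.
\]
Also $\|e-\delta\|^2\le2\|u'_+-v_+\|^2+2(1+\|W\|)^2\|\delta\|^2$. Combining these relations proves the claim.
\end{IEEEproof}

By \eqref{eq:gamma}, for any load and on the event $\|W\|\le3\sigma$,
\begin{equation}\label{eq:crude}
\E V(\delta^{\rm new})\le(1+C/K)V(\delta).
\end{equation}
So a protocol can simulate RMBRD. Each updating WSP announces its new strategy to accuracy $\tau$, and the mean square error after $t$ updates is at most
\begin{equation}\label{eq:sim}
Ce^{Ct/K}\big(K^2\tau^2+V(\text{initial error})\big).
\end{equation}

\subsection{Contraction along computable directions}

For the rest of this section the fading is regular and $\sigma<\sqrt2$. Put
\[
G(z)=[\one+Wz]_+,\qquad H(q)=\E(1+\sigma\sqrt q\,\xi)_+^2,\qquad q_*=(\sigma\Delta)^{-2}.
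\]
Then $H(q_*)=q_*$ and $H'(q)=\sigma^2\Phi(1/(\sigma\sqrt q))$. So $H$ is concave and $H'(q_*)=r<1$. For every $z\ge0$,
\begin{equation}\label{eq:scale}
\BR(hz)=hG(z),\qquad\text{where } h=b/(1+\kappa\one^Tz).
\end{equation}

Call a random vector \emph{cheap} if a protocol with $(\log K)^{O(1)}$ bits per WSP computes it w.o.p.\ up to negligible error. The update order counts as public randomness. We use polynomially many cheap vectors, with uniform bounds, so union bounds over them are allowed. Call $z$ \emph{$\delta_0$-typical} if $|\|z\|^2/K-q_*|\le\delta_0$ and $\|z\|_\infty\le\delta_0\sqrt K$.

\begin{lem}[Contraction]\label{lem:contr}
For each $r'>r$ there is $\delta_0>0$ such that the following holds w.o.p.\ for cheap $z,z'\ge0$. If $z$ is $\delta_0$-typical and $\|z'\|\le K^2$, then
\[
\|G(z')-G(z)\|^2\le\sum_k\Gamma\big(1+(Wz)_k,\,1+(Wz')_k\big)\le r'\|z'-z\|^2+\negl .
\]
\end{lem}
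\begin{IEEEproof}
The first inequality is \eqref{eq:gamma}. For the second, we first show that every deterministic $z'\ge0$, with $q'=\|z'\|^2/K$, satisfies
\begin{equation}\label{eq:levy}
\E\big(1+\sigma\ip a{z'}/\sqrt K\big)_+^2\le H(q')\le q_*+r(q'-q_*).
\end{equation}
The gains are nonnegative and infinitely divisible. So $\sigma\ip a{z'}/\sqrt K$ is the value at time $1$ of a centered pure-jump L\'evy process $Z_s$ with only negative jumps. Let $\phi(s,x)=\E(x+\sigma\sqrt{q'(1-s)}\,\xi)_+^2$. Since $\phi_{xx}$ increases in $x$, Taylor's formula bounds the generator applied to $\phi$ by $\frac12\sigma^2q'\phi_{xx}=-\phi_s$. Hence $\phi(s,1+Z_s)$ is a supermartingale. This gives the first inequality in \eqref{eq:levy}, and concavity gives the second.

At negligible cost, replace $z,z'$ by nonnegative protocol outputs; we may assume that they differ. Put $d=(z'-z)/\|z'-z\|$, $\rho=\|z'-z\|/\sqrt K$ and $\lambda=\ip dz/\|z\|$. By Lemma \ref{lem:w2}, the empirical law of $(1+(Wz)_k,\sqrt K(Wd)_k)$ is w.o.p.\ within any fixed $\mathcal W_2$-distance of the law of
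\[
(U,Y)=\big(1+\sigma\ip az/\sqrt K,\ \sigma\ip ad\big).
\]
It suffices to show the following: along any sequence of realizations in which this distance and $\delta_0$ tend to zero, the ratio $\sum_k\Gamma/(K\rho^2)$ has upper limit at most $r$.

Pass to a subsequence along which $\lambda$, $\rho\in[0,\infty]$ and the law of $(U,Y)$ converge. The limit law is that of
\[
\big(1+\xi/\Delta,\ \sigma(\lambda\xi+Y')\big),
\]
where $Y'$ is centered, has variance $1-\lambda^2$, and is independent of $\xi$. To see the independence, let $\hat z=z/\|z\|$. The coordinates on which $d-\lambda\hat z$ exceeds $\|\hat z\|_\infty^{1/2}$ in absolute value carry a vanishing part of $\|\hat z\|^2$. On the remaining coordinates, the bivariate Lindeberg theorem applies, with vanishing covariance.

If $\rho\to0$, then by \eqref{eq:gamma} and uniform integrability the ratio tends to
\[
\sigma^2\big(\lambda^2\,\E[\xi^2;\xi>-\Delta]+(1-\lambda^2)\Phi(\Delta)\big).
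\]
This is at most $r$, since $\E[\xi^2;\xi>-\Delta]=\Phi(\Delta)-\Delta\Phi'(\Delta)$ and $\Delta>0$.

Otherwise $\rho$ is bounded below. Up to an error $o(\rho^2)$, the average of $\Gamma$ is
\[
\E(U+\rho Y)_+^2-\E U_+^2-2\rho\,\E[YU_+].
\]
Here $\E U_+^2\to q_*$ and $\E[YU_+]\to\sigma\lambda\Phi(\Delta)/\Delta=r\lambda\sqrt{q_*}$. Moreover $q'-q_*=2\rho\lambda\sqrt{q_*}+\rho^2+o(\rho^2)$. By \eqref{eq:levy}, the average is at most $(r+o(1))\rho^2$.
\end{IEEEproof}

\subsection{Construction of the equilibrium}

\begin{lem}[A nondegenerate fixed point]\label{lem:fp}
There is a cheap $z^*\ge0$ that is w.o.p.\ $\delta_0$-typical for every fixed $\delta_0>0$, and such that w.h.p.
\[
G(z^*)=z^*\qquad\text{and}\qquad\min_k|1+(Wz^*)_k|\ge\tfrac12K^{-2}.
\]
\end{lem}
\begin{IEEEproof}
Fix $r'\in(r,1)$ and let $m_0=\lceil\log^2K\rceil$. Vectors obtained by $O(m_0)$ applications of $G$ are cheap. Indeed, each WSP can announce its coordinate with $O(\log^4K)$ bits per round, and errors grow only by a factor $e^{O(m_0)}$.

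Let $z^0=\sqrt{q_*}\one$ and $z^{m+1}=G(z^m)$. If $\|z^m\|=O(\sqrt K)$, then Lemma \ref{lem:w2} gives $\|z^{m+1}\|_\infty=o(\sqrt K)$. If also $\|z^m\|_\infty=o(\sqrt K)$, it gives $\|z^{m+1}\|^2/K=H(\|z^m\|^2/K)+o(1)$. Since $H$ is a contraction near $q_*$, induction shows that w.o.p.\ all iterates up to $m_0+1$ are $\delta_0$-typical. By Lemma \ref{lem:contr},
\begin{equation}\label{eq:iter}
\|z^{m+1}-z^m\|\le C(r')^{m/2}\sqrt K+\negl,\qquad m\le m_0.
\end{equation}
So $\tilde z=z^{m_0}$ satisfies $\|G(\tilde z)-\tilde z\|=\negl$. Put $\tilde u=\one+W\tilde z$.

We next show that w.h.p.\ $\min_k|\tilde u_k|\ge K^{-2}$. Repeat the construction, resetting coordinate $k$ to zero after each application of $G$. The result $\tilde z^{(k)}$ does not depend on row $k$. It is cheap, and w.o.p.\ it is typical and has negligible residual for the modified map. Lemma \ref{lem:contr} gives
\[
\|\tilde z-\tilde z^{(k)}\|\le|\tilde u_k|+\sqrt{r'}\,\|\tilde z-\tilde z^{(k)}\|+\negl .
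\]
Hence $|\tilde u_k|<K^{-2}$ forces $|1+(W\tilde z^{(k)})_k|\le CK^{-2}$. A typical vector has a coordinate bounded away from zero. So, given the other rows, $(W\tilde z^{(k)})_k$ has density $O(\sqrt K)$. The event thus has probability $O(K^{-3/2})$, and we sum over $k$.

Consequently, w.h.p.\ $G$ is affine on the ball of radius $K^{-2}/(6\sigma)$ around $\tilde z$. Let $L$ be its linear part. Apply Lemma \ref{lem:contr} along the iterates started at $\tilde z$ and at $\tilde z+K^{-3}\mathbf e_j$, where $\mathbf e_j$ is the $j$th unit vector. These iterates stay in the ball, and subtracting them gives $\|L^m\mathbf e_j\|\le(r')^{m/2}+\negl$ for $m\le m_0$ and all $j$. Thus $\|L^{m_0}\|\le1/2$ and $\sum_{m\ge0}\|L^m\|=O(\sqrt K)$. The point
\[
z^*=\tilde z+(I-L)^{-1}(G(\tilde z)-\tilde z)
\]
is negligibly close to $\tilde z$, so it is a fixed point of $G$ with the required margin. On the exceptional event, set $z^*=\tilde z$.
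\end{IEEEproof}

\subsection{Convergence analysis}

\begin{IEEEproof}[Proof of Theorem \ref{thm:conv}]
Let $h^*=b/(1+\kappa\one^Tz^*)$ and $y^*=h^*z^*$. By \eqref{eq:scale}, $y^*$ is w.h.p.\ an NE. By Lemma \ref{lem:w2}, the empirical law of $1+(Wz^*)_k$ tends to that of $1+\xi/\Delta$. This gives the fraction $\Phi(\Delta)$, as well as $h^*=\Theta(K^{-1/2})$ and $\|y^*\|=\Theta(1)$.

Choose $c<c_1<c_2<1-r$ and a constant $M\ge16/(c_2-c_1)$, and put $T=\lceil MK\log K\rceil$. Let $\tau=K^{-M'}$, where the constant $M'$ is chosen below. We may assume that $y(0)$ is deterministic.

\emph{Step 1: the first $T$ updates.} Consider RMBRD started at $y(0)$ or at one of the points $y^*+\tau\mathbf e_j$. W.o.p.\ no WSP is selected more than $\log^2K$ times by time $T$. By \eqref{eq:sim}, each $y(t)/h^*$ with $t\le T$ is cheap. Apply Lemma \ref{lem:contr} to $z^*$ and $y(t)/h^*$, with $r<r'<1-c_2$. By Markov's inequality, w.o.p.\ the gains are such that its conditional failure probability is negligible, for all these starting points and times.

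Fix such gains, for which also $\|W\|\le3\sigma$ and the properties of $z^*$ and $h^*$ above hold. From now on, expectations refer to the update order. In Lemma \ref{lem:step}, with $y=y^*$ and $y'=y(t)$, we have $u=h^*(\one+Wz^*)$ and $v=h^*(\one+Wy(t)/h^*)$. The function $\Gamma$ is homogeneous of degree two, and $V$ is polynomially bounded along the trajectory. Hence
\begin{equation}\label{eq:phase1}
\E V(y(t)-y^*)\le e^{-c_2t/K}\,V(y(0)-y^*)+\negl,\qquad t\le T,
\end{equation}
for each of the starting points. For the given one, $V(y(0)-y^*)=O(K^{3/2})$. Multiply \eqref{eq:phase1} by $e^{ct/K}$, sum over $t\le T$, and use Markov's inequality. This proves the theorem for $t\le T$. Markov's inequality at time $T$ also gives, w.h.p.,
\begin{equation}\label{eq:atT}
\|y(T)-y^*\|\le Ke^{-c_2T/(2K)}\le K^{-7}e^{-cT/(2K)} .
\end{equation}

\emph{Step 2: all later updates.} The map $y\mapsto h(y)\one+Wy$ is $O(\sqrt K)$-Lipschitz, and its coordinates at $y^*$ have absolute value $\Omega(K^{-5/2})$. So $\BR$ is affine on the ball $\|y-y^*\|\le K^{-4}$. In this ball, an update by WSP $k$ multiplies $y-y^*$ by a fixed matrix. Let $\Pi_t$ be the product of $t$ such matrices, with independent uniform indices.

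By \eqref{eq:crude} and homogeneity, $e^{-Ct/K}V(\Pi_t\mathbf e_j)$ is a supermartingale. Hence there is a constant $C_2$, independent of $M'$, such that $\E\|\Pi_t\mathbf e_j\|^2\le K^{C_2}$ for $t\le T$, and such that the trajectory from $y^*+\tau\mathbf e_j$ leaves the ball by time $T$ with probability at most $K^{C_2}\tau^2$. If it does not leave, it equals $y^*+\tau\Pi_t\mathbf e_j$. By \eqref{eq:phase1} and the Cauchy--Schwarz inequality,
\[
\E\|\Pi_t\mathbf e_j\|\le\sqrt{1+\kappa}\,e^{-c_2t/(2K)}+\negl+K^{C_2}\tau\le2e^{-c_2t/(2K)},\qquad t\le T,
\]
once $M'$ is large enough. Summing over $j$ gives $\E\|\Pi_t\|\le2Ke^{-c_2t/(2K)}$ for $t\le T$.

Split a longer product into independent blocks of length $T$. By the choice of $M$, we get $\E\|\Pi_t\|\le2Ke^{-c_1t/(2K)}$ for all $t$. Thus $\E\sum_te^{ct/(2K)}\|\Pi_t\|=O(K^2)$, and w.h.p.
\[
\|\Pi_t\|\le K^3e^{-ct/(2K)}\qquad\text{for all }t\ge0.
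\]
Apply this to the updates after time $T$. By \eqref{eq:atT} and induction on $t$, the trajectory never leaves the ball again, and $\|y(t)-y^*\|\le K^{-4}e^{-ct/(2K)}$ for all $t\ge T$.
\end{IEEEproof}

\section{\textsc{Limits of Distributed Learning above the Critical Load}}
\label{sec:lower}

\subsection{A quadratic lower bound}

The next theorem does not require regular fading. In particular, it covers discrete gains.

\begin{thm}[Communication lower bound]\label{thm:lower}
Let $\sigma>\sqrt2$ and $p>0$. There are $\epsilon,c>0$, depending only on $\sigma$, $p$ and the fading law, such that the following holds for all large $K$. Every protocol that outputs an $\epsilon$-equilibrium with probability at least $p$ uses at least $cK^2$ bits.
\end{thm}

The proof follows the part of the final best responses that can be predicted from the board. This part must grow almost continuously to the whole, but we show that one intermediate size is impossible.

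\begin{IEEEproof}
Suppose that the theorem is false. Then, along a sequence $K\to\infty$, protocols with $o(K^2)$ bits output an $o(1)$-equilibrium $y$ with probability at least $p$. Fix the best value of the public randomness. All statements below refer to the success event and may fail on events of probability $o(1)$.

Note that $y\ne0$. Put $v=y/\|y\|$ and $X_k=\ip{a_k}{v}$. Let each WSP announce $X_k$ to accuracy $1/K$, and balance the protocol. It still has $n=o(K^2)$ bits, and
\begin{equation}\label{eq:known}
\|w_n^f(v)-K^{-1/2}(f(X_k))_k\|\le\mathrm{Lip}(f)/K .
\end{equation}
By \eqref{eq:br}, there is a random real number $\Delta'$ with
\begin{equation}\label{eq:eq}
\big\|v-K^{-1/2}\big(\sigma(\Delta'+X_k)_+\big)_k\big\|=o(1).
\end{equation}
Since $\|Av\|\le3$, the number $\Delta'$ is bounded above by a constant.

\emph{Step 1: no small set of WSPs carries the profile.} We claim that for each $\epsilon>0$ there is $\delta>0$ such that
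\begin{equation}\label{eq:ui}
\|(Av)_J\|\le C\epsilon\qquad\text{for all sets } J \text{ with } |J|\le\delta K .
\end{equation}

For some $\delta_1>0$, all submatrices of $A$ with at most $\delta_1K$ rows and columns have norm at most $2\epsilon$. This follows from the splitting, Hoeffding's inequality for $A'$, and a union bound over $e^{O(\delta_1\log(1/\delta_1))K}$ pairs of net vectors. Choose $M\ge\max\{1,\sigma\}$ with $2/M^2\le\delta_1$, and let $f_0(x)=\min\{\sigma(\Delta'+x)_+,M\}$. By \eqref{eq:known} and \eqref{eq:eq},
\[
v=w_n^{f_0}(v)+v^{>}+o(1),
\]
where $v^>$ has norm at most $2$ and at most $\delta_1K$ nonzero entries.

Let $\delta\le\delta_1$. For each $J$ of size $\lfloor\delta K\rfloor$, take a $1/2$-net of the unit vectors supported on $J$. For $x$ in this net, we have $|\ip x{Av^>}|\le4\epsilon$. Let $u$ be $A^Tx/3$ with the coordinates in $J$ set to zero, or $0$ if that vector has norm above $1$. It depends only on the rows in $J$, so $(0,u)$ is admissible. For small $\delta$, these pairs are few enough for Lemma \ref{lem:key}(a) with tolerance $\epsilon/M$. As $f_0/M\in\mathcal B$,
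\[
|\ip{A^Tx}{w_n^{f_0}(v)}|\le3\epsilon+CM\sqrt\delta+M\,\|(A\one)_J\|/\sqrt K .
\]
The entries of $A\one$ are independent with bounded eighth moments. So their fourth powers have a bounded average, and the last term is at most $CM\delta^{1/4}$. For small $\delta$ we obtain $|\ip x{Av}|\le C\epsilon$ on every net, which proves \eqref{eq:ui}.

Thus the $X_k^2$ are uniformly integrable, and \eqref{eq:eq} gives $\|v\|_\infty\to0$. By (T3) and Lemma \ref{lem:key}(a) with $u=\one/\sqrt K$, the empirical law of the $X_k$ tends to that of $\xi$ in $\mathcal W_2$. Taking norms in \eqref{eq:eq} gives $\Delta'\to\Delta$. So \eqref{eq:eq} holds with $\Delta$ in place of $\Delta'$.

\emph{Step 2: choice of a time.} Put $F(x)=\sigma(\Delta+x)_+$. Let $\Psi(q)=\E F(\xi)F(\xi')$, where $\xi,\xi'$ are jointly standard normal with correlation $q$. Then $\Psi(0)<1=\Psi(1)$, and $\Psi'(1)=\E F'(\xi)^2=r>1$ by \eqref{eq:crit}. So we can fix $q$ with
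\begin{equation}\label{eq:gap}
\Psi(0)<q<1\qquad\text{and}\qquad\Psi(q)<q .
\end{equation}

Take a new small $\epsilon>0$. Choose a new $M$ such that $f=\min\{F,M\}$ satisfies $\E(F(\xi)-f(\xi))^2\le\epsilon^2$, and write $w_t=w_t^f$. Below, $C$ and $O(\cdot)$ do not depend on $\epsilon$ or $M$. By Step 1,
\[
\|v-w_n(v)\|\le2\epsilon,\qquad \|w_0(v)\|^2\le\Psi(0)+o(1).
\]
One bit changes one coordinate of $w_t(v)$, so it changes $\|w_t(v)\|^2$ by at most $M^2/K$. Hence $\|w_t(v)\|^2=q+o(1)$ at some time $t$.

\emph{Step 3: many orthogonal candidates.} We make the following construction for every time $s$, using only $\F_s$. By Lemma \ref{lem:key}(b), the unit vectors with sup norm at most $\epsilon$ can be divided into $e^{o(K)}$ classes, on each of which the values of $w_s$ differ by at most $\epsilon$. (For boards where this fails, do nothing.)

In each class, pick one value $w$ of $w_s$, and put $E_0=\mathrm{span}(w)$. As long as $i\le D$ and the class contains a vector $v_i$ with
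\begin{equation}\label{eq:greedy}
\|P_{E_{i-1}}(v_i-w)\|\le5\epsilon,
\end{equation}
put $E_i=E_{i-1}+\mathrm{span}(v_i)$. Here $P_E$ is the orthogonal projection onto $E$. Let $E$ be the last space obtained, and take a $1/2$-net of its unit sphere.

Over all times and classes, these nets give $e^{o(K)}$ admissible pairs. Add the pairs $(s,\one/\sqrt K)$ for all $s$. Lemma \ref{lem:key}(a) applies to this list with any fixed tolerance.

Now consider the time $t$ from Step 2 and the class of the output $v$. The lemma gives $\|P_E(w_n(v)-w_t(v))\|\le2\epsilon$, and hence $\|P_E(v-w)\|\le5\epsilon$. So $v$ itself would be a valid next choice in \eqref{eq:greedy}. The construction must therefore have run for all $D$ steps. The vectors $d_i=v_i-P_{E_{i-1}}v_i$ have norm at most $1$, and are orthogonal to each other and to $w$. They satisfy
\[
\|v_i-w-d_i\|\le5\epsilon,\qquad\|w\|^2=q+O(\epsilon),\qquad\|d_i\|^2=1-q+O(\epsilon).
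\]
Since $\|w_t(v_i)-w\|\le\epsilon$, \eqref{eq:lip} gives
\begin{equation}\label{eq:avg}
\Big\|w-\frac1D\sum_{i=1}^Dw_t(w+d_i)\Big\|\le C\epsilon .
\end{equation}

\emph{Step 4: averaging over the candidates.} Let $\bar f(x)=\E f(x+\sqrt{1-q}\,\xi)$. We show that the average in \eqref{eq:avg} is within $C\epsilon+o(1)$ of $w_t^{\bar f}(w)$. Regard $w$ and the $d_i$ as fixed vectors. By the splitting and (T2), replacing $\ip{a_k}{d_i}$ by $\ip{a_k'}{d_i}$ changes the average by at most $C\epsilon$.

For each real $x$, the function $a'\mapsto D^{-1}\sum_i(x+\ip{a'}{d_i})_+$ is convex and $D^{-1/2}$-Lipschitz. By (T1), under the prior it is within $\epsilon$ of its mean, except with probability $e^{-\Omega(D)}$. A grid of polynomial size makes this simultaneous in $x$, because $|\ip{a'}{d_i}|\le B\sqrt K$, where $B$ bounds the entries of $a'$. The function $f/\sigma$ is a difference of two shifts of $x_+$.

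Moreover, $d_i$ is within $5\epsilon$ of $v_i-w$, whose sup norm is at most $\epsilon+M/\sqrt K$. So (T3) gives $|\E f(x+\ip{a'}{d_i})-\bar f(x)|\le C\epsilon$. Altogether,
\[
\sup_x\Big|\frac1D\sum_if(x+\ip{a'}{d_i})-\bar f(x)\Big|\le C\epsilon
\]
except on a set of prior probability $e^{-\Omega(D)}$. For a WSP that has written at most $\ell$ bits, this set has conditional probability at most $2^\ell e^{-\Omega(D)}=o(1)$, by \eqref{eq:scales}. There are only $o(K)$ other WSPs, and $f$ is bounded. Taking $x=\ip{a_k}{w}$ and using \eqref{eq:avg}, we get
\[
\|w-w_t^{\bar f}(w)\|\le C\epsilon+o(1).
\]

Apply Jensen's inequality, and then Lemma \ref{lem:key}(a) with $u=\one/\sqrt K$ at times $t$ and $0$:
\[
\|w_t^{\bar f}(w)\|^2\le\ip{\one/\sqrt K}{w_t^{\bar f^2}(w)}=\E\bar f(\ip aw)^2+o(1)=\E\bar f(\|w\|\xi)^2+o(1).
\]
The last step uses (T3) and $\|w\|_\infty\le M/\sqrt K$. Since $0\le f\le F$, we have $\E\bar f(\sqrt q\,\xi)^2\le\Psi(q)$. As $\bar f$ is $\sigma$-Lipschitz, it follows that
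\[
\sqrt q\le\sqrt{\Psi(q)}+C\epsilon+o(1).
\]
For small $\epsilon$ this contradicts \eqref{eq:gap}.
\end{IEEEproof}

The proof only uses that $\|[h\one+Wy]_+-y\|$ is small relative to $\|y\|$ for some real $h$. So the bound also holds for finding a profile within a small relative distance of an exact NE.

\subsection{Consequences}

An uncoupled learning rule whose strategies have $B$-bit descriptions is a protocol with $KB$ bits per round. Above the threshold it therefore needs $\Omega(K/B)$ rounds, even if every WSP observes the full history of play. For unquantized best responses we have the following bound.

\begin{cor}[RMBRD above the threshold]\label{cor:slow}
Let $\sigma>\sqrt2$ and $p>0$. There is $\epsilon>0$ such that the following holds for every sequence of times $t=o(K^{3/2})$ and all large $K$. RMBRD, started independently of the gains and of the update order, is at an $\epsilon$-equilibrium at time $t$ with probability less than $p$.
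\end{cor}
\begin{IEEEproof}
By \eqref{eq:sim}, announcing $O(t/K+\log K)$ bits per update simulates $y(t)$ w.h.p.\ to accuracy $K^{-3}$. This uses $o(K^2)$ bits. W.h.p.\ $\BR$ is $O(\sqrt K)$-Lipschitz. Since $\BR(0)=b\one$, every $\epsilon$-equilibrium with $\epsilon\le1$ then has norm at least $1/K$. So the simulation of an $\epsilon$-equilibrium is a $2\epsilon$-equilibrium. Apply Theorem \ref{thm:lower} with $p/2$.
\end{IEEEproof}

Finally, the order $K^2$ is tight, and the cost jumps at the threshold.

\begin{cor}[Upper bounds]\label{cor:upper}
Fix $\epsilon>0$. For every load, $O(K^2)$ bits suffice to find an $\epsilon$-equilibrium w.h.p. If the fading is regular and $\sigma<\sqrt2$, then $O(K)$ bits suffice.
\end{cor}
\begin{IEEEproof}
Let every WSP announce its row through a fixed finite quantizer, and reconstruct each entry by its conditional mean. For a fine enough quantizer, (T2) gives a public matrix $\hat W$ with $\|W-\hat W\|\le\epsilon/2$ w.h.p. Output any $y\in[0,1]^K$ with $\|[h(y)\one+\hat Wy]_+-y\|\le\epsilon\|y\|/2$. Such a $y$ exists, since an NE exists \cite{zzl} and qualifies. It is an $\epsilon$-equilibrium.

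Below the threshold, run a constant number of rounds of the iteration in Lemma \ref{lem:fp}. Round each coordinate down to a multiple of a small constant and announce it in unary, at a cost of $O(K)$ bits per round. By \eqref{eq:iter}, the constants can be chosen so that the result $z$ satisfies $\|G(z)-z\|\le\epsilon\|z\|$ and $\one^Tz=\Theta(K)$, with $\|z\|_\infty/\sqrt K$ as small as desired. Then $bz/(1+\kappa\one^Tz)$ lies in $[0,1]^K$, and it is an $\epsilon$-equilibrium by \eqref{eq:scale}.
\end{IEEEproof}

\section{\textsc{Conclusion}}
\label{sec:concl}

For large COGs with statistically identical WSPs and independent regular fading, distributed learning has a sharp threshold at load $\sqrt2$. Below it, random-order best responses converge geometrically to an exact NE using only local interference measurements. Above it, WSPs that know only their own utilities need as many bits, up to a constant factor, as it takes to disclose a quantized channel matrix.

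The results do not cover the critical load itself, round-robin order, unequal WSPs, or initial profiles chosen with knowledge of the gains. We do not claim that the NE is unique. Above the threshold we have shown that RMBRD is slow, but not that it never converges.

\end{document}
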